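# Dynamic Tolling without Memoryless Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do adaptive marginal-cost tolls still find the social optimum when trip durations are not exponential? We study the fluid dynamics of Maheshwari, Kulkarni, Wu and Sastry, in which arrivals make logit route choices and each toll relaxes at rate $a$ toward the marginal external cost. We give all trip durations $T$ a common law with density $g$. The fixed point depends only on the mean of this law, but convergence depends on its shape. For log-concave $g$, the dynamics converge on all networks with prescribed route sets and increasing convex latencies if and only if $a\ge g'(0)/g(0)$, where the threshold is infinite if $g(0)=0$. For gamma laws, this guarantee holds at every rate if the shape parameter is at most one, and at no rate otherwise. Below the threshold we construct networks with steep monomial latencies on which untolled traffic converges to the optimum, while the tolled dynamics have periodic solutions with arbitrarily large loss. Identical parallel links suffice if trips have a positive minimum duration and $\mathbb E e^{aT}<\infty$. We also give an exact criterion for linear instability in the class of polynomial latencies with nonnegative coefficients and bounded degree.

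## 1. Introduction

A traffic authority can price congestion without knowing the demand, by letting each toll track the external cost observed on its own link. Maheshwari, Kulkarni, Wu and Sastry [8] analyze this rule on parallel links with arriving and departing travelers. They show that when tolls move slowly, loads and tolls concentrate near an entropy-perturbed social optimum.

In their model, a link discharges a fixed mean fraction of its load in each step. A traveler who has just entered is therefore as likely to leave as one who entered long ago. This looks like a harmless simplification, since by Little's law the steady-state loads depend only on the mean trip duration. We ask whether convergence is equally insensitive to the duration law.

It is not. Let the duration $T$ have finite mean, density $g$ and survival function $G$, and let $a$ be the toll adjustment rate. Our results for the fluid dynamics are expressed through the function
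$$k_a=g+aG .$$
If $k_a$ is nonincreasing, loads and tolls converge on every network with increasing convex latencies. If $g$ has bounded variation and $k_a$ ever exceeds its initial value, there are networks with prescribed route sets on which tolling sustains a periodic wave of congestion. The loss along these waves is unbounded as the latencies become steeper, although the same networks reach the optimum without tolls.

For log-concave densities the two conditions are complementary, and give the exact threshold $a\ge g'(0)/g(0)$. A guarantee that is uniform over networks thus requires tolls to be *fast* enough. The failure also occurs on parallel links. Adding any positive minimum duration to the exponential trips of [8] produces it at every toll rate below the discharge rate.

The proofs have three steps: (i) we bound the total squared speed of the loads using the regret of past arrivals; (ii) we reduce the existence of a periodic solution in a cyclic network to a sign change of one scalar; (iii) we design networks in which this sign change occurs. The failure need not be visible in the linearization at the optimum.

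Marginal-cost tolls that respond instantaneously are studied in [3, 12]. The slow rule of [8] is extended to other networks and learning models in [2, 9], which do not consider general trip durations. With exponential durations, our system belongs to the passivity theory of population games with smoothed payoffs [1, 4, 10], and our convergence proof builds on that approach.

The closest work on non-exponential times is by Kara, Martins and Arcak [6]. They prove convergence of pairwise comparison dynamics with Erlang revision clocks in static potential games, and leave dynamic payoffs open. For logit choice, we show that adding the toll dynamics destroys the guarantee for every Erlang law of order at least two. Pender, Rand and Wesson [11] find oscillations in logit queues with exponential service and delayed or window-averaged information. Here latencies are observed without delay, and the toll's memory is harmless when durations are exponential.

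Our key inequality is of the type introduced by Zames and Falb [14]. Passing to many copies of a system to make such a test exact has a precedent in [7].

Section 2 gives the model, Section 3 the results, and Section 4 some examples. Section 5 concludes. Complete proofs are in the appendices.

**Notations.** For a kernel $k$ on $[0,\infty)$, we write $(k*u)(t)=\int_0^\infty k(s)u(t-s)\,ds$. Link functions act on vectors componentwise, and $|\cdot|$ is the Euclidean norm. Densities of bounded variation are taken right-continuous on $[0,\infty)$.

## 2. Model

A *network* has finitely many links $e$ and populations $\nu$. Population $\nu$ arrives at rate $\lambda_\nu>0$ and has a prescribed finite family $\mathcal R_\nu$ of routes. As in a non-atomic congestion game, a route is any nonempty set of links. Every link lies on some route. A *parallel network* has one population, of rate $\lambda$, whose routes are the single links.

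Each latency $\ell_e:\mathbb R_+\to\mathbb R_+$ is $C^2$, strictly increasing and convex. The marginal external cost is $m_e(x_e)=x_e\ell_e'(x_e)$. The total latency is $C(x)=\sum_e x_e\ell_e(x_e)$, so $\nabla C=\ell+m$.

Given link costs $c$, an arriving traveler chooses route $r$ with probability proportional to $\exp(-\beta\sum_{e\in r}c_e)$, where $0<\beta<\infty$. The resulting vector of link inflows is $\nabla S(c)$, where $S$ is the concave function
$$S(c)=-\frac1\beta\sum_\nu\lambda_\nu\log\sum_{r\in\mathcal R_\nu}\exp\Big(-\beta\sum_{e\in r}c_e\Big).$$

A traveler loads the links of her route for a random time $T>0$, with mean $\bar T<\infty$ and survival function $G(s)=\Pr(T>s)$. As in [8], this law does not depend on the route or the load. For $t\ge0$, the costs, inflows, loads and tolls satisfy
$$c=\ell(x)+p,\qquad u=\nabla S(c),\qquad x=G*u,\qquad \dot p=a\,(m(x)-p),\tag{1}$$
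where $a>0$. An initial condition consists of $p(0)$ and a bounded nonnegative measurable history $u(t)$, $t<0$.

Since $\nabla S$ is bounded and smooth, Picard iteration gives a unique global solution. The functions $x,p,c$ are bounded and Lipschitz, and almost everywhere
$$\dot x(t)=u(t)-\mathbb E\,u(t-T).\tag{2}$$
If $T$ is exponential with rate $\mu$, then $\dot x=u-\mu x$. On parallel links, (1) is then the continuous-time system of [8], up to a change of time unit.

**Definition 1 (Perturbed socially optimal load).** The load $x^*$ is the link load of the route loads $f$ that minimize $C+\beta^{-1}\sum_r f_r\log f_r$ subject to $\sum_{r\in\mathcal R_\nu}f_r=\lambda_\nu\bar T$. We set $p^*=m(x^*)$.

This program is strictly convex. By its optimality conditions, $x^*$ is the unique solution of
$$x=\bar T\,\nabla S(\ell(x)+m(x)).\tag{3}$$
Hence $(x^*,p^*)$ is the unique fixed point of (1). Replacing $C$ by $\sum_e\int_0^{x_e}(\ell_e+p_e)$ shows in the same way that $x=\bar T\nabla S(\ell(x)+p)$ has a unique solution, the *stochastic user equilibrium* for the constant toll $p$.

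## 3. Main Results

Section 3.1 determines when convergence holds on all networks. Section 3.2 considers restricted latencies.

### 3.1. Convergence and its threshold

**Definition 2 (Reliable and harmful rates).** Fix the law of $T$. The rate $a$ is *reliable* if every solution of (1) converges to $(x^*,p^*)$, for every network, all latencies and every $\beta$.

The rate $a$ is *harmful* if, for every $\Theta>1$, there are a network, a common latency $x^d$ and a finite $\beta$ such that:

- with tolls held at zero, every solution converges to a load of minimum total latency;
- system (1) has a nonconstant periodic solution whose mean total latency exceeds $\Theta$ times that minimum.

A harmful rate is not reliable.

**Theorem 1.** *Suppose that $T$ has density $g$, and let $k_a=g+aG$.*

1. *If $k_a$ is nonincreasing on $(0,\infty)$, then $a$ is reliable.*
2. *If $g$ has bounded variation and $k_a(s)>k_a(0)$ for some $s>0$, then $a$ is harmful.*

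**Corollary 1.**

1. *Let $g$ be log-concave. Set $a^*=g'(0+)/g(0)$ if $g(0)>0$, and $a^*=\infty$ otherwise. Every positive rate $a\ge a^*$ is reliable, and every positive rate $a<a^*$ is harmful.*
2. *Let $g$ be bounded and unimodal. If $g$ is nonincreasing, every rate is reliable. Otherwise all sufficiently small rates are harmful.*

The networks in Theorem 1 have overlapping routes. For trips with a minimum duration and a light tail, parallel links are enough.

**Theorem 2.** *Suppose that $T$ has a density, $T\ge T_0>0$, and $\mathbb E e^{aT}<\infty$. Then, for some $N$, the rate $a$ is harmful already on $N$ identical parallel links. If $T\le 2T_0$, one can take $N=2$.*

The rate $a$ is fixed before $d$ and $\beta$ are chosen. These results therefore do not conflict with two-timescale statements in which the instance is fixed and $a\to0$.

The mechanism is as follows. A cohort fills a link whose toll has not yet caught up. Because the cohort does not leave promptly, the toll keeps rising after arrivals have moved elsewhere. The overshoots left on earlier links allow the next link to fill in the same way.

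We prove the theorems in three parts.

*Part 1: convergence.* It suffices to bound the total squared speed of the loads.

**Lemma 1.** *If a solution of (1) satisfies $\int_0^\infty|\dot x|^2dt<\infty$, then it converges to $(x^*,p^*)$.*

**Lemma 2.** *If $k_a$ is nonincreasing, then every solution of (1) satisfies $\int_0^\infty|\dot x|^2dt<\infty$.*

The proof of Lemma 2 weights the regret of the travelers who arrived $s$ time units ago by $k_a(s)$.

*Part 2: periodic solutions in cyclic networks.* A *design* consists of an integer $N\ge2$, rational weights $A_j\in[0,1]$ for $j\in\mathbb Z_N$, not all zero, a slot length $h>0$, and a background load $B\ge0$.

Let $Q$ be a common denominator of the weights. The network of the design has links $(i,l)\in\mathbb Z_N\times\mathbb Z_Q$. One population, of rate $1$, has the routes
$$r_{j,l}=\{(i,l+n): i\in\mathbb Z_N,\ 1\le n\le QA_{j-i}\},\qquad (j,l)\in\mathbb Z_N\times\mathbb Z_Q .$$
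If $B>0$, each link also carries a population of rate $B/\bar T$ whose only route is that link.

We call the first index of a link or route its *class*, and consider states that do not depend on $l$. A unit of inflow to route class $j$ then sends $A_{j-i}$ to each link of class $i$. A route of class $j$ costs $Q\sum_iA_{j-i}c_i$.

In the *ideal wave*, the whole population of rate $1$ enters class $j$ during $[jh,(j+1)h)$. A link of class $0$ receives $A(t)=A_{\lfloor t/h\rfloor}$ from this population. Define
$$y=B+G*A,\quad y_0=y(0),\quad v=(g*A)(0),\quad \gamma_+=A_{-1}-v,\quad \gamma_-=v-A_0 .$$
By (2), the load $y$ has slope $\gamma_+$ just before time $0$ and slope $-\gamma_-$ just after it. With $q=e^{-ah}$, let
$$L_j(f)=fA_j+\sum_{n\ge1}q^nA_{j+n},\qquad f_0=\frac{\gamma_-}{\gamma_++\gamma_-}\Big(1+\frac{\gamma_+}{ay_0}\Big).\tag{4}$$
The design is *admissible* if:

- **(D1)** $\gamma_+>0$, $\gamma_->0$, and $y(t)<y_0$ for $0<t<Nh$;
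- **(D2)** $v<ay_0$;
- **(D3)** $L_{-1}$ and $L_0$ cross at some $f^*\in(0,1)$, and every other $L_j$ exceeds $\min(L_{-1},L_0)$ on $[0,1]$.

For a steep latency, the cost of link class $0$ rises in a short burst near time $0$. Once a fraction $f$ of the burst has occurred, the cost of route class $j$ is proportional to $L_j(f)$. Travelers switch at the fraction $f^*$, while the load peaks at the fraction $f_0$. A self-sustaining wave needs these events to coincide.

**Lemma 3.** *Let $T$ have a density, and fix $N$ and the weights. Suppose that $(h_\sigma,B_\sigma)$, $\sigma\in[0,1]$, is a continuous path of admissible designs, with $f_0<f^*$ at $\sigma=0$ and $f_0>f^*$ at $\sigma=1$. Then $a$ is harmful, and the networks in Definition 2 can be taken from this path.*

*Part 3: existence of designs.*

**Lemma 4.** *Under the hypotheses of Theorem 1(2), such a path exists.*

**Lemma 5.** *Under the hypotheses of Theorem 2, such a path exists with $B=0$, $A_{-1}=1$ and all other weights zero. If $T\le2T_0$, one can take $N=2$.*

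Lemmas 1–4 give Theorem 1. With $Q=1$, the network in Lemma 5 is parallel, so Lemmas 3 and 5 give Theorem 2.

### 3.2. Restricted latencies

In this subsection $T$ need not have a density. We call $(x^*,p^*)$ *linearly unstable* if the linearization of (1) has a nonzero solution proportional to $e^{zt}$ with $\operatorname{Re}z>0$.

**Proposition 1.** *Let $T$ have any law with finite mean.*

1. *With constant tolls, the loads converge to the stochastic user equilibrium. With instantaneous tolls $p=m(x)$, they converge to $x^*$.*
2. *On a parallel network, let $M=\max_e\max_{[0,\lambda\bar T]}m_e'$. If $a>\beta\lambda M$, every solution of (1) converges to $(x^*,p^*)$.*
3. *This constant is sharp. On two identical affine links of slope $M$, if $a<\beta\lambda M$, some constant trip duration makes the fixed point linearly unstable.*

The first statement is a benchmark, analogous to the potential-game results in [5, 6], and we do not claim it as a contribution. It shows that the oscillations require the memory of the toll.

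**Proposition 2.** *Fix $a$, the law of $T$, and an integer $d\ge1$. Consider all networks whose latencies are polynomials of degree at most $d$ with nonnegative coefficients, and all $\beta$. None of them has a linearly unstable fixed point if and only if*
$$\big(\omega^2+(d+1)a^2\big)\,\mathbb E[1-\cos\omega T]+da\omega\,\mathbb E[\sin\omega T]\ge0\quad\text{for all }\omega>0.\tag{5}$$
*If (5) fails, two parallel links with latency $x^d$ are linearly unstable for some $\beta$.*

## 4. Examples

**Gamma and Weibull durations.** For shape at most $1$, the density is nonincreasing, so every rate is reliable. For shape greater than $1$, it is log-concave with $g(0)=0$, so every rate is harmful. The exponential law lies exactly on the boundary of both families.

**Failure without linear instability.** For $g(s)=se^{-s}$ we have $\mathbb E\sin\omega T=2\omega/(1+\omega^2)^2>0$. Hence (5) holds for all $a$ and $d$, although every rate is harmful.

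**A finite threshold.** Let $T$ be a normal variable with mean $\theta>0$ and variance $s^2$, conditioned to be positive. Then $a^*=\theta/s^2$. For $\theta=10$ minutes and $s=2$ minutes, a rate is reliable exactly when the toll's memory $1/a$ is at most 24 seconds.

**A minimum duration.** Let $T=T_0+T'$, where $T'$ is exponential with rate $\mu$. For every $T_0>0$, Theorem 2 applies to all $a<\mu$. This includes the slow-toll regime of [8].

**Low degrees.** For constant $T$, condition (5) fails just below $\omega=2\pi/T$, for every $a$ and $d$. For a general law with finite variance, put
$$\theta=\arcsin\frac d{d+2},\qquad \omega=\frac{2\pi-\theta}{\bar T},\qquad a=\frac{\omega}{\sqrt{d+1}}.$$
The left side of (5) becomes $a\omega(d+2)\,[\cos\theta-\mathbb E\cos\omega(T-\bar T)]$. Since $\cos s\ge1-s^2/2$, it is negative whenever the coefficient of variation of $T$ is below $2\sin(\theta/2)/(2\pi-\theta)$. For quartic latencies this bound exceeds $1/8$.

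## 5. Conclusions and Future Work

The duration law affects the target of dynamic marginal-cost tolling only through its mean, but its shape decides whether convergence can be guaranteed. For log-concave laws, the guarantee holds exactly when $a\ge g'(0)/g(0)$.

Three questions remain. Theorem 1 does not decide the case in which $k_a$ is maximal at zero without being monotone. We prove that the periodic solutions exist, but not that they attract nearby solutions. Finally, our results concern the fluid system, and the effect of arrival and departure noise on these waves is open.

## Appendix A. A fixed point theorem

The Schauder–Tychonoff theorem [13] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. We use the following consequence.

**Lemma 6.** *Let $\mathcal W$ be such a set. Let $\Psi:\mathcal W\times[0,1]\to\mathcal W$ and $t^*:\mathcal W\times[0,1]\to\mathbb R$ be continuous, with $t^*(\cdot,0)>0>t^*(\cdot,1)$. Then some $(w,\sigma)$ satisfies $\Psi(w,\sigma)=w$ and $t^*(w,\sigma)=0$.*

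*Proof.* Apply the theorem to $(w,\sigma)\mapsto(\Psi,\Pi(\sigma+t^*))$, where $\Pi$ projects onto $[0,1]$. The sign conditions exclude fixed points with $\sigma\in\{0,1\}$. At any other fixed point, $t^*=0$. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 1

The toll error $\zeta=m(x)-p$ satisfies
$$\dot\zeta=-a\zeta+m'(x)\dot x.\tag{6}$$
Since $\dot x\in L^2$, we have $\zeta\in L^2$ and $\zeta\to0$. Hence $\dot c=\ell'(x)\dot x+a\zeta\in L^2$. It follows that $u(t)-u(t-s)\to0$ for every fixed $s$. By dominated convergence, $x(t)-\bar Tu(t)\to0$. Thus every limit point of the bounded function $x$ solves (3), and $(x,p)\to(x^*,p^*)$. ∎

### B.2. Proof of Lemma 2

Write $\varphi_1\simeq\varphi_2$ if $\int_0^t(\varphi_1-\varphi_2)$ is bounded in $t$. Extend $c$ to negative times by the constant $c(0)$, and put $\tilde u=\nabla S(c)$ and $\tilde x=G*\tilde u$. Then $\tilde u=u$ for $t\ge0$. By (2), $|\dot{\tilde x}-\dot x|=O(G(t))$, which is integrable.

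The regret at time $t$ of the arrivals at time $\tau$ is
$$R(t,\tau)=S(c(\tau))+\tilde u(\tau)\cdot(c(t)-c(\tau))-S(c(t)).$$
Concavity gives $R\ge0$. Also $R(\tau,\tau)=0$ and $\partial_tR=(\tilde u(\tau)-\tilde u(t))\cdot\dot c(t)$.

We claim that every nonnegative, nonincreasing, integrable kernel $k$ satisfies
$$\int_0^t\big(k*\tilde u-\|k\|_1\,u\big)\cdot\dot c\ \ge0 .\tag{7}$$
For $k=\mathbf 1_{[0,L)}$, Fubini's theorem shows that the left side equals
$$\int_{-\infty}^tR(\min(t,\tau+L),\tau)\,d\tau\ge0.$$
A general $k$ is an integral of such indicators, which proves the claim.

Take $k=k_a$, so that $\|k\|_1=1+a\bar T$. Both $u\cdot\dot c=\frac d{dt}S(c)$ and $\frac d{dt}(\tilde x\cdot c)$ are derivatives of bounded functions. The integrand in (7) is therefore
$$-\dot{\tilde x}\cdot\dot c+a\tilde x\cdot\dot c-a\bar Tu\cdot\dot c\ \simeq\ -\dot{\tilde x}\cdot(\dot c+ac)\ \simeq\ -\dot x\cdot(\dot c+ac).$$
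By (1), $\dot c+ac=\ell'(x)\dot x+a\nabla C(x)$. Since $\dot x\cdot\nabla C(x)\simeq0$, inequality (7) gives
$$\int_0^\infty\sum_e\ell_e'(x_e)\,\dot x_e^2\,dt<\infty .$$
Costs are bounded, so each $u_e$ is bounded away from zero for $t\ge0$. Hence $x_e$ and $\ell_e'(x_e)$ are eventually bounded away from zero, and $\dot x\in L^2$. ∎

### B.3. Proof of Lemma 3

Give every link the latency $x^d$. Since $T$ has a density, $y$ and $g*A$ are jointly continuous in $(\sigma,t)$. All estimates below are uniform in $\sigma$ by compactness.

*Step 1: costs along the ideal wave.* Put $Y=(y/y_0)^d$. With the periodic solution of the toll equation, the cost of a link of class $0$, divided by $y_0^d$, is
$$\hat c(t)=Y(t)+ad\int_0^\infty e^{-as}Y(t-s)\,ds .$$
The cost of route class $j$ is $Qy_0^dK_j$, where
$$K_j(t)=\sum_iA_{j-i}\,\hat c(t-ih)=K_0(t-jh).$$

By (D1), there is $\kappa>0$ such that $y(t)/y_0\le e^{-\kappa|t|}$ for $|t|\le Nh/2$. As $d\to\infty$, the function $Y(\tau/d)$ converges locally uniformly to
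$$Z(\tau)=\begin{cases}e^{\gamma_+\tau/y_0},&\tau\le0,\\ e^{-\gamma_-\tau/y_0},&\tau\ge0,\end{cases}$$
and it is bounded by $e^{-\kappa|\tau|}$ over that period. Each peak therefore adds $\Gamma+o(1)$ to the normalized toll, where $\Gamma=a\int Z=ay_0(1/\gamma_++1/\gamma_-)$. Define
$$F(\tau)=\frac1\Gamma\Big(Z(\tau)+a\int_{-\infty}^\tau Z\Big)=\begin{cases}f_0\,e^{\gamma_+\tau/y_0},&\tau\le0,\\ 1-(1-f_0)e^{-\gamma_-\tau/y_0},&\tau\ge0.\end{cases}$$
By (D2), $\gamma_-\le v<ay_0$, so $f_0<1$. Thus $F$ increases strictly from $0$ to $1$.

For $n\ge1$, link class $-n$ peaks at time $-nh$. Summing these peaks and the current one gives, uniformly for $|t|\le h/2$,
$$e^{at}K_j(t)=\Gamma L_j(F(td))+o(1).\tag{8}$$
In particular,
$$\Delta(t):=e^{at}(K_{-1}-K_0)(t)=\Gamma(\gamma_++\gamma_-)(F(td)-f^*)+o(1).$$
Choose $\Lambda$ such that $F(-\Lambda)<f^*<F(\Lambda)$ for all $\sigma$. For large $d$, the following hold on $[-h/2,h/2]$:

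- (a) $K_j>\min(K_{-1},K_0)$ for $j\notin\{-1,0\}$;
- (b) $\Delta<0$ for $t\le-\Lambda/d$, and $\Delta>0$ for $t\ge\Lambda/d$;
- (c) $\Delta(0)<0$ when $\sigma=0$, and $\Delta(0)>0$ when $\sigma=1$;
- (d) $\Delta$ is strictly increasing on $[-\Lambda/d,\Lambda/d]$.

Properties (a)–(c) follow from (8), (D3) and $F(0)=f_0$. For (d), we have almost everywhere
$$\dot\Delta=e^{at}\sum_i(A_{-1-i}-A_{-i})\,\chi(t-ih),$$
where
$$\chi=\dot{\hat c}+a\hat c=\frac d{y_0}\Big(\frac y{y_0}\Big)^{d-1}\Big(\dot y+a\big(1+\tfrac1d\big)y\Big).$$
We use only two bounds on $\dot y$, both from (2):
$$\dot y\ge-g*A,\qquad|\dot y|\le1.\tag{9}$$
For $|t|\le\Lambda/d$, the first bound and (D2) show that $\chi(t)$ is at least a positive constant times $d$. Its coefficient is $\gamma_++\gamma_->0$. By the second bound and (D1), the terms with $i\ne0$ are exponentially small in $d$. This proves (d).

*Step 2: an exact solution.* Fix such a $d$. For $0<\eta<1$, let $\mathcal W$ be the set of measurable $N$-periodic functions $w\ge0$ with
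$$\sum_{j\in\mathbb Z_N}w(\cdot-j)=1,\qquad\int_0^1w\ge1-\eta .$$
This set is nonempty, convex and weakly compact in $L^2[0,N]$.

Let route class $j$ receive inflow $w(t/h-j)$. This replaces $A(t)$ by $A_w(t)=\sum_jA_jw(t/h-j)\in[0,1]$. Define $y_w$, $K_j$ and $\Delta$ from $A_w$, keeping the normalizing constant $y_0$.

On $[0,N]$ we have $\|w-\mathbf 1_{[0,1)}\|_1\le2\eta$. Since $G$ and $g$ are integrable, $y_w\to y$ and $g*A_w\to g*A$ uniformly as $\eta\to0$. The bounds (9) hold for $y_w$ and $A_w$. Hence, for small $\eta$, properties (a)–(d) hold for all $(w,\sigma)$.

Let $t^*(w,\sigma)$ be the unique zero of $\Delta$ in $[-h/2,h/2]$. Class $-1$ is strictly cheapest on $[-h/2,t^*)$, and class $0$ is strictly cheapest on $(t^*,h/2]$. By the shift symmetry, class $0$ is strictly cheapest on $(t^*,t^*+h)$. By (c), $t^*(\cdot,0)>0>t^*(\cdot,1)$.

The loads are integrals of the bounded function $w$ against integrable kernels. Therefore $K_j(t)$ is jointly continuous in $(w,\sigma,t)$, with the weak topology on $\mathcal W$. It follows that $t^*$ is continuous.

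Let $\Psi(w,\sigma)(s)$ be the logit share of route class $0$ at time $t^*+hs$. This map is continuous, and the $N$ integer shifts of $\Psi(w,\sigma)$ sum to one. For $s\in[\eta/4,1-\eta/4]$, class $0$ is cheapest by a margin that is bounded below, by compactness. For all large $\beta$, its share there is at least $1-\eta/2$. Then $\Psi$ takes values in $\mathcal W$.

Lemma 6 gives $(w,\sigma)$ with $t^*=0$ and $\Psi=w$. The prescribed inflows are now the logit response to the costs they generate. They form a periodic solution of (1).

*Step 3: the loss.* All routes of the main population have the same number of links, so every feasible routing has the same total link load. By convexity, $C$ is minimized by the uniform load $\bar y=B+\bar T\sum_jA_j/N$. By symmetry, this load is also the untolled stochastic user equilibrium. Untolled traffic converges to it by Proposition 1(1), which is proved independently in B.7.

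The time average of $y$ is $\bar y$, so $\bar y<y_0$ by (D1). Choose $\eta$ so small that also $y_w(0)\ge(2y_0+\bar y)/3$. Since $|\dot y_w|\le1$, we have $y_w\ge(y_0+\bar y)/2$ during a fraction of the period that is bounded below independently of $d$. The ratio of mean total latency to minimum total latency is thus at least a positive constant times
$$\Big(\frac{y_0+\bar y}{2\bar y}\Big)^{d+1}.$$
This tends to infinity with $d$. ∎

### B.4. Proof of Lemma 4

*Step 1: a smooth load profile.* Write $k=k_a$ and $k_0=k(0)=g(0)+a$. Choose $s_1>0$ with $k(s_1)>k_0$. Let $b\ge0$ be smooth, with integral one and support in $[-\delta,0]$. Set
$$\psi=G*(ab-b')=k*b-b .$$
For $t\le0$ we have $\psi(t)\le\sup_{[0,\delta]}k$, while $\psi(s_1)$ is an average of $k$ over $[s_1,s_1+\delta]$. Also $\psi$ vanishes at infinity. For small $\delta$, the maximum $\psi_{\max}$ is therefore attained at a positive time, and $\psi(0)<\psi_{\max}$.

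There is $s_0>0$ such that
$$\psi(s_0)+\psi'(s_0)/k_0>\psi_{\max}.$$
Otherwise $e^{k_0t}(\psi_{\max}-\psi(t))$ would be nondecreasing on $[0,\infty)$. This is impossible, because it starts positive and reaches zero.

Let $\tilde b$ and $\tilde\psi$ be the $P$-periodizations of $b(\cdot+s_0)$ and $\psi(\cdot+s_0)$. Since $k$ is integrable, $\tilde\psi-\psi(\cdot+s_0)\to0$ in $C^1[-P/2,P/2]$ as $P\to\infty$. Fix $P$ so large that $\tilde b$ vanishes near $0$ and
$$\tilde\psi(0)+\varepsilon_0>\max\tilde\psi,\qquad\text{where }\varepsilon_0=\tilde\psi'(0)/k_0>0.\tag{10}$$
We also require $g$ to be continuous at $P,2P,\dots$. This excludes only countably many values of $P$.

*Step 2: real weights.* For now we allow arbitrary real weights. Conditions (D1) and (D3), and the number $\bar f=\gamma_-/(\gamma_++\gamma_-)$, still make sense. For large $N$ and $\varepsilon$ near $\varepsilon_0$, set
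$$h=P/N,\qquad\rho_j=\frac{\tilde b(jh)-\varepsilon\mathbf 1_{\{j=0\}}}h,\qquad A_j=\rho_j-q\rho_{j+1}.$$
The sum in (4) telescopes, giving $L_j(f)=f\rho_j+(1-f)q\rho_{j+1}$. Thus
$$L_{-1}(f)=-(1-f)q\varepsilon/h,\qquad L_0(f)=-f\varepsilon/h,$$
and every other $L_j$ is nonnegative. Hence (D3) holds with $f^*=q/(1+q)$.

Write $A(t)=\alpha_h(t)+\varepsilon I_h(t)$. Here $\alpha_h\to a\tilde b-\tilde b'$ uniformly as $h\to0$. The $P$-periodic function $I_h$ equals $q/h$ on $[-h,0)$, equals $-1/h$ on $[0,h)$, and vanishes on the rest of the period.

Since $g$ is integrable and has bounded variation, $\sum_{n\ge0}\sup_{[nP,(n+1)P)}g<\infty$. Its periodization is therefore bounded. By the choice of $P$, the periodization jumps by exactly $g(0)$ at zero. Consequently $g*I_h$ is uniformly bounded, and $(g*I_h)(0)\to g(0)$. Moreover $(g*\alpha_h)(0)\to-\tilde\psi'(0)$, by (2) and because $\tilde b$ vanishes near zero.

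Since $A_{-1}=q\varepsilon/h$ and $A_0=-\varepsilon/h$, we have
$$\bar f-f^*=\frac h{(1+q)\varepsilon}\Big(v+\varepsilon\,\frac{1-q}h\Big).\tag{11}$$
The bracket is affine in $\varepsilon$, and its coefficients converge to those of $k_0\varepsilon-\tilde\psi'(0)$. For small $h$ it is therefore increasing, with a zero $\varepsilon_h\to\varepsilon_0$. Take $\varepsilon=\varepsilon_h$, so that $\bar f=f^*$.

To check (D1), let $V_h$ be the periodization of $(1-|t|/h)_+$. The difference $I_h-V_h'$ is uniformly bounded and is supported on one slot per period. Hence $G*I_h=V_h-g*V_h+o(1)=V_h+o(1)$, and
$$G*A=\tilde\psi+\varepsilon_0V_h+o(1)$$
uniformly. By (10), $y(0)>y(t)$ for $h\le|t|\le P/2$ when $h$ is small. Since $g*A$ stays bounded, $\dot y=A-g*A$ is strictly positive on $(-h,0)$ and strictly negative on $(0,h)$, and $\gamma_\pm>0$. This proves (D1). Fix such an $N$.

*Step 3: the path.* Replace $A_j$ by $\frac12+\theta A_j$, with $\theta>0$ so small that all weights lie in $(0,1)$. This preserves (D1), (D3), $\bar f$ and $f^*$. Condition (D2) now holds for every $B\ge1/a$, since $v<1$. At $B=1/a$, formula (4) gives $f_0>\bar f=f^*$.

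This strict inequality, (D1) and (D3) persist under small changes of the weights. For (D1), this follows from $\gamma_\pm>0$ near zero and from compactness elsewhere. Decrease $\varepsilon$ slightly, so that $\bar f<f^*$ by (11). Then replace the weights by sufficiently close rationals.

We obtain admissible designs for all $B\ge1/a$. They satisfy $f_0>f^*$ at $B=1/a$, and $f_0\to\bar f<f^*$ as $B\to\infty$. Moving $B$ from a large value to $1/a$ gives the required path. ∎

### B.5. Proof of Lemma 5

For these weights,
$$L_j=\frac{q^{N-1-j}}{1-q^N}\quad(0\le j\le N-2),\qquad L_{-1}(f)=f+\frac{q^N}{1-q^N}.$$
Thus (D3) always holds, and
$$f^*=\frac{e^{ah}-1}{e^{aNh}-1}<\frac12,\qquad v=\Pr\big(T\bmod Nh\in(0,h]\big),\qquad f_0=v+\frac{v(1-v)}{ay_0}.$$
All three quantities are continuous in $h$.

At $h=T_0$ we have $y_0\ge T_0$ and $v\le G(NT_0)$. The moment assumption gives $G(NT_0)=o(e^{-aNT_0})$. We can therefore fix $N$ such that $f_0/f^*<1/2$ at $h=T_0$. If $T\le2T_0$, then $N=2$ works, because $v=0$.

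As $h\to\infty$, we have $f_0\ge v\to1$, so $f_0/f^*$ eventually exceeds $3/2$. Hence there is an interval $[h_1,h_2]$ on which this ratio stays in $[1/2,3/2]$, with value $1/2$ at $h_1$ and $3/2$ at $h_2$.

On this interval $0<f_0<1$, so $0<v<1$. Then $v/(ay_0)=(f_0-v)/(1-v)<1$, which is (D2). Finally, $y$ is nondecreasing on $[-h,0]$ and nonincreasing on $[0,(N-1)h]$. Both monotonicities are strict near zero, since $\gamma_+=1-v$ and $\gamma_-=v$ are positive. This proves (D1), and $[h_1,h_2]$ is the required path. ∎

### B.6. Proof of Corollary 1

Bounded unimodal densities, which include log-concave ones, have bounded variation.

Let $g$ be log-concave with $g(0)>0$. If $a\ge a^*$, then $e^{-as}g(s)$ is nonincreasing. Hence $dk_a=e^{as}\,d(e^{-as}g)\le0$. If $a<a^*$, then
$$k_a(s)-k_a(0)=g(s)-g(0)-a\int_0^sg\tag{12}$$
is positive for small $s$.

If $g(0)=0$, then (12) is positive for some $s$, whatever the value of $a$. Otherwise Grönwall's inequality would force $g\equiv0$.

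Now let $g$ be bounded and unimodal. If $g$ is nonincreasing, so is every $k_a$. Otherwise $g(s)>g(0)$ for some $s$, and (12) is positive for all $a<g(s)-g(0)$. In each case Theorem 1 applies. ∎

### B.7. Proof of Proposition 1

We use the notation of B.2. Put $H=S(c)-\tilde u\cdot c$. Then
$$R(t,\tau)=H(\tau)-H(t)+(\tilde u(\tau)-\tilde u(t))\cdot c(t).$$
Set $\tau=t-T$ and take expectations. By (2),
$$\mathbb E R(t,t-T)=-\tfrac d{dt}(G*H)-\dot{\tilde x}\cdot c\simeq-\dot x\cdot c .$$
Let $L>0$ bound the norm of $\nabla^2S$. The standard inequality for concave functions with Lipschitz gradient gives $R(t,\tau)\ge|\tilde u(t)-\tilde u(\tau)|^2/(2L)$. By Jensen's inequality,
$$\frac1{2L}\int_0^t|\dot x|^2\le O(1)-\int_0^t\dot x\cdot c .\tag{13}$$

*Statement 1.* With constant or instantaneous tolls, $c$ is the gradient of a function of $x$. The right side of (13) is then bounded, so $\dot x$ and $\dot c$ belong to $L^2$. As in B.1, $x-\bar Tu\to0$. Uniqueness of the corresponding equilibrium gives convergence.

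*Statement 2.* On parallel links, $-\nabla^2S=\beta\lambda(\operatorname{diag}\pi-\pi\pi^\top)$, where $\pi$ is the vector of logit shares. Gershgorin's theorem allows $L=\beta\lambda/2$.

Choose $M'>M$ with $\beta\lambda M'<a$. Since $\limsup x_e\le\lambda\bar T$, we have $m_e'(x_e)\le M'$ after some time $t_0$. Let $X=\|\dot x\|_{L^2[t_0,t]}$. By (6), $\|\zeta\|_{L^2[t_0,t]}\le O(1)+M'X/a$. Since $-\dot x\cdot c\simeq\dot x\cdot\zeta$, inequality (13) yields
$$\frac{X^2}{\beta\lambda}\le O(1+X)+\frac{M'}aX^2 .$$
Thus $X$ is bounded, and Lemma 1 applies.

*Statement 3.* Let $W(z)=\frac{\beta\lambda M}2\big(1+\frac a{z+a}\big)$. For constant $T$, a load perturbation $(1,-1)e^{zt}$ with $\operatorname{Re}z>0$ solves the linearization exactly when
$$e^{-zT}=1+z/W(z).$$
We have
$$|W(i\omega)+i\omega|^2-|W(i\omega)|^2=\omega^2\Big(1-\frac{a\beta\lambda M}{a^2+\omega^2}\Big).$$
This is negative for some $\omega>0$ when $a<\beta\lambda M$. Since $\operatorname{Re}W(i\omega)>0$, the number $\varrho=1+i\omega/W(i\omega)$ satisfies $0<|\varrho|<1$.

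Take $T=2\pi n/\omega$ and $z=i\omega+\xi/T$. As $n\to\infty$, the equation converges locally uniformly to $e^{-\xi}=\varrho$, whose roots have positive real part. Hurwitz's theorem gives a root with $\operatorname{Re}z>0$ for large $n$. ∎

### B.8. Proof of Proposition 2

Let $\phi(z)=\mathbb Ee^{-zT}$, so that the Laplace transform of $G$ is $(1-\phi(z))/z$. At the fixed point, put $\Sigma=-\nabla^2S$, $D=\operatorname{diag}\ell'$ and $D_m=\operatorname{diag}m'$. The degree bound gives $0\preceq D_m\preceq dD$.

A load perturbation $\xi e^{zt}$, with $\xi\ne0$ and $\operatorname{Re}z>0$, solves the linearization exactly when
$$z\xi+(1-\phi(z))\,\Sigma\Big(D+\frac a{z+a}D_m\Big)\xi=0 .$$
Such a $\xi$ lies in the range of $\Sigma\succeq0$. Multiply by $\xi^*\Sigma^+$, where $\Sigma^+$ is the pseudoinverse, and divide by $\xi^*\Sigma^+\xi>0$. This gives
$$z+(1-\phi(z))\Big(\alpha+\frac{\alpha'a}{z+a}\Big)=0,\qquad0\le\alpha'\le d\alpha .\tag{14}$$
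The second term is a nonnegative combination of $1-\phi(z)$ and
$$\Phi(z)=(1-\phi(z))\Big(1+\frac{da}{z+a}\Big).$$
The left side of (5) equals $(a^2+\omega^2)\operatorname{Re}\Phi(i\omega)$.

Suppose that (5) holds. The bounded harmonic function $\operatorname{Re}\Phi$ is nonnegative on the imaginary axis, and hence on the right half-plane. There we also have $\operatorname{Re}(1-\phi)\ge0$. Thus (14) has no root with $\operatorname{Re}z>0$.

Conversely, suppose that $\operatorname{Re}\Phi(i\omega)<0$ for some $\omega>0$. On the quadrant $\operatorname{Re}z>0$, $\operatorname{Im}z\ge0$, define the continuous function
$$\vartheta(z)=\arg(1-\phi(z))+\arg\Big(1+\frac{da}{z+a}\Big)-\arg z .$$
The first two arguments lie in $(-\pi/2,\pi/2)$ and $(-\pi/2,0]$, respectively. Near $i\omega$, their sum is therefore below $-\pi/2$ by a fixed amount, so $\vartheta<-\pi$. On the positive real axis, $\vartheta=0$.

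Hence $\vartheta(z)=-\pi$ at some point of the quadrant. At that point $z+\alpha\Phi(z)=0$ for some $\alpha>0$. On two parallel links with latency $x^d$, the mode $\xi=(1,-1)$ satisfies exactly this equation with $\alpha=\beta\lambda\ell'(\lambda\bar T/2)/2$. A suitable $\beta$ therefore gives linear instability. ∎
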